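# A SHORT PROOF OF THE ERROR BOUND FOR DELTA-FAMILY IPA ESTIMATORS UNDER LOCAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the error bound of Cui, Ding, Liu and Zhu for the Delta-Family IPA estimator of the sensitivity of a payoff $g(S)\mathbb 1_{\{h(S)\ge0\}}$. Writing the Gaussian weight as the probability that a random interval covers a point reduces their Laplace asymptotics to Taylor's formula and two moments. As they do, we start from the derivative formula of Liu and Hong, with its moment conditions, and take $h$ increasing with a simple zero. Near that zero we require three continuous derivatives of $h$ and two of a weighted density of $S$. The original statement lists no such condition, but its proof relies on a stronger one, and we show that it is false with none. Under these assumptions we obtain the published inequality with a formula for its constant, and without the original nonvanishing condition.

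## 1 INTRODUCTION

Sensitivities of expectations are needed in simulation optimization and in the hedging of options. Infinitesimal perturbation analysis (IPA) estimates them by differentiating the sample performance, see (L'Ecuyer 1990; Fu 2006), and so misses the contribution of a jump in the payoff. This contribution was identified as a boundary term in (Liu and Hong 2011) and estimated there by kernels. For a recent treatment without smoothing, see (Lakshtanov 2026). The Delta-Family IPA (DF-IPA) estimator of (Cui et al. 2024) replaces the indicator in the payoff by a normal distribution function and then differentiates. The main theorem of that paper, its Proposition 3, bounds the resulting bias.

Two routes to such a bound are available. The proof in (Cui et al. 2024) splits the pathwise term over several events and uses a Chernoff bound. It treats the boundary term by a case analysis, a truncation, Laplace's method, and an expansion quoted from (Aristoff and Zhu 2018). The shortest alternative we know is the bias calculation for kernel density estimators (Rosenblatt 1956; Parzen 1962), of which Theorem 3.1 in (Kabgani and Lotfian 2026) is a recent form. That calculation is immediate for a density with a globally Lipschitz derivative. Here the relevant weighted density is smooth only near the threshold, so the integral has to be cut and the Gaussian tails estimated separately.

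We work instead with the weighted mass of the window $[-t,t)$. This mass is bounded, so its Taylor estimate at $t=0$ holds for all $t>0$ with a larger constant. The boundary term of DF-IPA is an exact average of these masses, and one inequality finishes the estimate. Table 1 compares the three arguments.

The averaging device is classical. It is Khinchine's representation of a unimodal density as a mixture of uniform densities (Feller 1971, Section V.9). Together with the boundedness of averages over large balls, it is also a standard tool in Fatou-type convergence theorems, see (Sarkar 2020; Sarkar 2021). Our part is only its quantitative application to DF-IPA.

Table 1: Treatments of the boundary term under local smoothness.

| Argument | Near the threshold | Away from the threshold |
|---|---|---|
| (Cui et al. 2024) | Laplace's method and a quoted expansion | Truncation and an exponential bound |
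| Kernel bias calculation | Taylor's formula under the kernel | Truncation and Gaussian tail estimates |
| This paper | Taylor's formula | The window mass is bounded |

This paper makes three contributions:

1. We prove the published inequality by an elementary argument, in its original setting and with the moment and local smoothness conditions made explicit (Assumptions 1 and 2).
2. Under the same assumptions we give a formula for the constant and a bound valid for every $0<\varepsilon<1$. We also remove a nonvanishing condition that excludes the European call.
3. We show by example that the smoothness condition cannot simply be omitted.

Section 2 states the results and applies them to European calls. Section 3 contains two examples, and Section 4 concludes. The proofs are in Appendix A.

## 2 MAIN RESULTS

For $\varepsilon>0$, denote the normal Delta family and its distribution function by

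$$\phi_\varepsilon(x)=\frac{1}{2\sqrt{\pi\varepsilon}}e^{-\frac{x^2}{4\varepsilon}},\qquad \Phi_\varepsilon(x)=\int_{-\infty}^x\phi_\varepsilon(u)\,du .$$

For $0<\varepsilon<1$, put $\delta=\sqrt{4\varepsilon\log(1/\varepsilon)}$, so that $e^{-\delta^2/(4\varepsilon)}=\varepsilon$.

### 2.1 Error Bound for the DF-IPA Estimator

Let $S$ depend on a parameter $\theta$, and let $p(\theta)=\mathbb E[g(S)\mathbb 1_{\{h(S)\ge0\}}]$. Fix $\theta$ and abbreviate

$$H=h(S),\qquad A=\partial_\theta g(S),\qquad B=g(S)\,\partial_\theta h(S),\qquad F(y)=\mathbb E\big[B\mathbb 1_{\{H\ge y\}}\big].$$

**Assumption 1** We have $\mathbb E[A^2]<\infty$ and $\mathbb E|B|<\infty$, the function $F$ is differentiable at $0$, and

$$p'(\theta)=\mathbb E\big[A\mathbb 1_{\{H\ge0\}}\big]+q,\qquad q:=-F'(0).\tag{1}$$

Formula (1) is Theorem 1 of (Liu and Hong 2011). It is also the starting point of (Cui et al. 2024), whose argument needs the same two moments. For completeness, Section A.4 derives Assumption 1 from conditions on the model.

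The mean of the DF-IPA estimator at level $\varepsilon$ is

$$D_\varepsilon=\mathbb E[A\Phi_\varepsilon(H)]+\mathbb E[B\phi_\varepsilon(H)].\tag{2}$$

The first lemma compares the first terms of (1) and (2).

**Lemma 1** If $\mathbb E|A|<\infty$ and $0<\varepsilon<1$, then

$$\Big|\mathbb E[A\Phi_\varepsilon(H)]-\mathbb E\big[A\mathbb 1_{\{H\ge0\}}\big]\Big|\le\tfrac12\,\mathbb E\big[|A|\mathbb 1_{\{|H|\le\delta\}}\big]+\tfrac{\varepsilon}{2}\,\mathbb E|A| .$$

The second terms are compared through the window mass

$$W(t)=\mathbb E\big[B\mathbb 1_{\{-t\le H<t\}}\big]=F(-t)-F(t),\qquad t>0.$$

**Lemma 2** Suppose that $\mathbb E|B|<\infty$ and that, for some constant $M$,

$$|W(t)-2qt|\le Mt^3\qquad\text{for all }t>0.\tag{3}$$

Then $\big|\mathbb E[B\phi_\varepsilon(H)]-q\big|\le3M\varepsilon$ for every $\varepsilon>0$.

Now let $S$ be real with density $f$, and set $b(s)=g(s)\,\partial_\theta h(s)f(s)$. Here $\partial_\theta h(s)$ is the value of $\partial_\theta h(S)$ at $S=s$, or its conditional mean if $S$ does not determine it.

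**Assumption 2**

(a) The function $h$ is monotonically increasing, has a unique zero $s_*$, and satisfies $0<h'(s_*)<\infty$.

(b) Near $s_*$, the function $h$ is $C^3$ and $b$ is $C^2$.

Choose an open interval $I\ni s_*$ on which (b) holds and $h'>0$, and choose $r>0$ with $[-r,r]\subset h(I)$. Let $h^{-1}$ be the inverse of $h$ on $I$. Then $w=(b/h')\circ h^{-1}$ is $C^2$ on $h(I)$, and we define

$$L=\max_{|y|\le r}|w''(y)|,\qquad C_0=\max\Big\{L,\ \frac{3\,(\mathbb E|B|+2|q|r)}{r^3}\Big\}.$$

**Proposition 3** Under Assumptions 1 and 2, for every $0<\varepsilon<1$,

$$|p'(\theta)-D_\varepsilon|\le C_0\varepsilon+\tfrac12\Big(\mathbb E\big[A^2\mathbb 1_{\{|H|\le\delta\}}\big]\Big)^{1/2}\,\mathbb P(|H|\le\delta)^{1/2}+\tfrac{\varepsilon}{2}\,\mathbb E|A|.\tag{4}$$

Consequently, for all sufficiently small $\varepsilon$,

$$|p'(\theta)-D_\varepsilon|\le C_0\varepsilon+2\big(\mathbb E|A|\big)^{1/2}\,\mathbb P(|H|\le\delta)^{1/2}+2\varepsilon\,\mathbb E|A|.\tag{5}$$

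Inequality (5) is the conclusion of Proposition 3 in (Cui et al. 2024), exactly as printed. The Cauchy–Schwarz step in that paper actually yields $(\mathbb E[A^2])^{1/2}$ in place of $(\mathbb E|A|)^{1/2}$. That version also follows from (4).

**Remark 4** The original statement assumes (a) and $b(s_*)\ne0$. We do not need the latter condition. Condition (b) is not listed there, but the rate $C_0\varepsilon$ is taken from a Laplace expansion for an analytic amplitude and phase (Proposition 12 in the arXiv version of Aristoff and Zhu 2018). Thus (b) asks for less than the original proof uses. Section 3.1 shows that (5) can fail without it. No smoothness is imposed on $A$.

**Remark 5** Assumption 2 serves only to verify (3) and $\mathbb P(H=0)=0$. Whenever these two facts and Assumption 1 hold, so do (4) and (5), with $C_0=3M$. In particular, $S$ may then be a vector.

### 2.2 Application to European Calls

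For a call with strike $K$ we have $g(s)=h(s)=s-K$. Hence $b(s_*)=0$, and the original hypothesis fails. Suppose that Assumption 1 holds, that $H$ has a density $f_H$, and that $a(y)=\mathbb E[A\mid H=y]f_H(y)$ is Lipschitz near $0$. Since $B=HA$, we have $q=0$ and

$$W(t)=\int_{-t}^t y\,\big(a(y)-a(0)\big)\,dy=O(t^3)\qquad\text{as }t\downarrow0 .$$

Because $W$ is bounded, (3) holds for some $M$, and Remark 5 gives (4) and (5). For `delta` in a model where the terminal price $S$ is proportional to $S_0$, we have $a(y)=(K+y)f(K+y)/S_0$. The condition on $a$ is then met if $f$ is Lipschitz near the strike.

## 3 EXAMPLES

### 3.1 Failure of the Bound without Smoothness

Fix $0<\alpha<2$, and let $S=\theta+\xi$, where $\xi$ has density $c\,e^{-|s|^\alpha}$ with normalizing constant $c$. Take $g=1$, $h(s)=s$ and $\theta=0$. Then $A=0$, $B=1$ and $p'(0)=q=c$. Assumptions 1 and 2(a) hold and $b(0)\neq0$, so every hypothesis listed in (Cui et al. 2024) is met. With $Z$ standard normal, dominated convergence gives

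$$p'(0)-D_\varepsilon=c\,\mathbb E\Big[1-e^{-(2\varepsilon)^{\alpha/2}|Z|^\alpha}\Big]\sim c\,(2\varepsilon)^{\alpha/2}\,\mathbb E|Z|^\alpha\qquad\text{as }\varepsilon\to0 .$$

The right side of (5) is just $C_0\varepsilon$, so (5) fails for every choice of constant. For $\alpha>1$ the density is continuously differentiable, so one derivative of $b$ is not enough.

### 3.2 Asian Digital Option under the OU Process

Let $dS_t=\kappa(\mu-S_t)\,dt+\sigma\,dZ_t$, where $Z_t$ is a Brownian motion and $\sigma>0$. Take $g=1$, $H=\frac1n\sum_{i=1}^nS_{t_i}-K$ with $t_i>0$, and $\theta=S_0$, and omit discounting. Then $H$ is normal with some mean $m$ and variance $v>0$. Moreover $A=0$, and $B$ is the constant $\beta=\frac1n\sum_ie^{-\kappa t_i}$. Since $F'=-\beta f_H$, Taylor's formula gives (3) with

$$3M=\beta\sup_y|f_H''(y)|=\frac{\beta}{\sqrt{2\pi}\,v^{3/2}}.$$

By Lemma 2, the bias of the estimator of `delta` is at most $3M\varepsilon$ for every $\varepsilon>0$. When $m=0$, the exact bias satisfies

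$$p'(\theta)-D_\varepsilon=\frac{\beta}{\sqrt{2\pi v}}-\frac{\beta}{\sqrt{2\pi(v+2\varepsilon)}}\sim3M\varepsilon\qquad\text{as }\varepsilon\to0 .$$

The factor $3$ in Lemma 2 therefore cannot be lowered.

## 4 CONCLUSION

Under Assumptions 1 and 2, the DF-IPA error bound follows from a pointwise inequality for the pathwise term and an exact averaging identity for the boundary term. The averaging is available for any symmetric unimodal kernel, which suggests a similar treatment of other Delta families of that shape. We have considered only the bias. The variance, and hence the best choice of $\varepsilon$, is not addressed here.

## A PROOFS

### A.1 Proof of Lemma 1

By the symmetry of $\phi_\varepsilon$ and the inequality $(|x|+u)^2\ge x^2+u^2$ for $u\ge0$,

$$\big|\Phi_\varepsilon(x)-\mathbb 1_{\{x\ge0\}}\big|=\int_0^\infty\phi_\varepsilon(|x|+u)\,du\le\tfrac12e^{-\frac{x^2}{4\varepsilon}}\le\tfrac12\mathbb 1_{\{|x|\le\delta\}}+\tfrac\varepsilon2 .$$

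Put $x=H$, multiply by $|A|$, and take expectations. ∎

### A.2 Proof of Lemma 2

Let $R>0$ be independent of $(B,H)$, with $\mathbb P(R>t)=e^{-t^2/(4\varepsilon)}$ for $t\ge0$. Its moments are $\mathbb E[R^k]=(4\varepsilon)^{k/2}\,\Gamma(1+k/2)$, so $\mathbb E[R]=\sqrt{\pi\varepsilon}$ and $\mathbb E[R^3]=6\varepsilon\,\mathbb E[R]$. Thus $\phi_\varepsilon(x)=\mathbb P(-R\le x<R)/(2\mathbb E[R])$, and Fubini's theorem and (3) give

$$\big|\mathbb E[B\phi_\varepsilon(H)]-q\big|=\frac{\big|\mathbb E[W(R)-2qR]\big|}{2\,\mathbb E[R]}\le\frac{M\,\mathbb E[R^3]}{2\,\mathbb E[R]}=3M\varepsilon .\qquad∎$$

### A.3 Proof of Proposition 3

Since $h$ is increasing, $F(y)=\int_{h^{-1}(y)}^\infty b(s)\,ds$ for $y\in h(I)$, and so $F'=-w$ there. In Taylor's formula for $W(t)=F(-t)-F(t)$ the even terms cancel, which gives the first bound below. The second is $|W|\le\mathbb E|B|$:

$$|W(t)-2qt|\le\begin{cases}Lt^3/3,& 0<t\le r,\\[2pt] \mathbb E|B|+2|q|t\le(\mathbb E|B|+2|q|r)\,t^3/r^3,& t>r.\end{cases}$$

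Hence (3) holds with $M=C_0/3$. Adding the bounds of Lemmas 1 and 2 and applying the Cauchy–Schwarz inequality to $\mathbb E[|A|\mathbb 1_{\{|H|\le\delta\}}]$ proves (4).

As $\mathbb P(H=0)=\mathbb P(S=s_*)=0$, dominated convergence shows that $\mathbb E[A^2\mathbb 1_{\{|H|\le\delta\}}]\to0$ as $\varepsilon\to0$. This quantity is therefore at most $16\,\mathbb E|A|$ for small $\varepsilon$ (both vanish if $\mathbb E|A|=0$), and (4) implies (5). ∎

### A.4 Sufficient Conditions for Assumption 1

This section is not part of the new argument. It reproves the formula that (Cui et al. 2024) quote from (Liu and Hong 2011), to whom the formula and the idea of integrating over the threshold are due.

Write $g_\vartheta$ and $h_\vartheta$ for $g(S)$ and $h(S)$ at the parameter value $\vartheta$. Suppose that:

- $g_\vartheta$ and $h_\vartheta$ are almost surely differentiable at $\vartheta=\theta$, and $H$ has no atoms;
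- $|g_\vartheta-g_\theta|+|h_\vartheta-h_\theta|\le\Lambda|\vartheta-\theta|$ for $\vartheta$ in a fixed neighborhood of $\theta$, where $\Lambda$ and $g_\theta$ are square integrable;
- $\psi(\vartheta,y)=\mathbb E[g_\vartheta\mathbb 1_{\{h_\vartheta\ge y\}}]$ has a continuous partial derivative $\partial_\vartheta\psi$ near $(\theta,0)$.

The moment conditions follow from $|A|\le\Lambda$ and $|B|\le|g_\theta|\Lambda$. For small $y\neq0$, let $\lambda_y(x)=\int_0^y\mathbb 1_{\{x\ge u\}}\,du$. This function is $1$-Lipschitz and bounded by $|y|$, and its derivative outside $\{0,y\}$ is $\mathbb 1_{\{x\ge0\}}-\mathbb 1_{\{x\ge y\}}$.

By Fubini's theorem, $\int_0^y\psi(\vartheta,u)\,du=\mathbb E[g_\vartheta\lambda_y(h_\vartheta)]$. The difference quotients in $\vartheta$ of $g_\vartheta\lambda_y(h_\vartheta)$ are dominated by $(|y|+|g_\theta|)\Lambda$. We may therefore differentiate at $\theta$ and divide by $y$ to obtain

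$$\frac1y\int_0^y\partial_\vartheta\psi(\theta,u)\,du=\mathbb E\Big[A\,\frac{\lambda_y(H)}{y}\Big]-\frac{F(y)-F(0)}{y}.$$

As $y\to0$, the left side tends to $\partial_\vartheta\psi(\theta,0)=p'(\theta)$. The expectation tends to $\mathbb E[A\mathbb 1_{\{H\ge0\}}]$ by dominated convergence. Hence $F'(0)$ exists and (1) holds. ∎

## REFERENCES

Aristoff, D. and L. Zhu. 2018. "On the phase transition curve in a directed exponential random graph model". *Advances in Applied Probability* 50(1):272–301. arXiv:1404.6514.

Cui, Z., K. Ding, Y. Liu, and L. Zhu. 2024. "A new approach to sensitivity analysis based on Dirac Delta family methods". In *Proceedings of the 2024 Winter Simulation Conference*.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Volume II. 2nd ed. New York: Wiley.

Fu, M. C. 2006. "Gradient estimation". Volume 13 of *Handbooks in Operations Research and Management Science*, 575–616. Elsevier.

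Kabgani, A. and E. Lotfian. 2026. "Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation". arXiv:2605.20550.

Lakshtanov, E. 2026. "Unbiased Monte Carlo Greeks for discontinuous payoffs". arXiv:2609.06137.

L'Ecuyer, P. 1990. "A unified view of the IPA, SF, and LR gradient estimation techniques". *Management Science* 36(11):1364–1383.

Liu, G. and L. J. Hong. 2011. "Kernel estimation of the Greeks for options with discontinuous payoffs". *Operations Research* 59(1):96–108.

Parzen, E. 1962. "On estimation of a probability density function and mode". *Annals of Mathematical Statistics* 33(3):1065–1076.

Rosenblatt, M. 1956. "Remarks on some nonparametric estimates of a density function". *Annals of Mathematical Statistics* 27(3):832–837.

Sarkar, J. 2020. "On pointwise converse of Fatou's theorem for Euclidean and real hyperbolic spaces". arXiv:2012.01824.

Sarkar, J. 2021. "A note on σ-point and nontangential convergence". arXiv:2101.05660.
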